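# Complexity of the MAP Topic Distribution in Latent Dirichlet Allocation: Beyond Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum a posteriori (MAP) topic distribution of a document in Latent Dirichlet Allocation (LDA), with a fixed rational symmetric hyperparameter $\alpha<1$ and a floor $\epsilon$ on the topic weights. Sontag and Roy showed that this distribution is sparse, and used sparsity to prove NP-hardness. We determine how far both results can be strengthened. First, we find the size of the sparsity gap, with the asymptotically optimal constant. Next, we show that comparing the optimal posterior density with a threshold is complete for $\exists\mathbb R$, the existential theory of the reals, even when the support of the solution is known. It is also $\exists\mathbb R$-hard to find the support, or to come within total variation distance $0.49$ of an exact solution. Finally, we show that, even with known support, it is NP-hard to approximate the optimal density within a factor exponential in the number of topics.

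## 1 Introduction

Latent Dirichlet Allocation (LDA) describes a document as a mixture of topics [Blei et al., 2003]. A common summary of the document is the mixture with the highest posterior density. When the Dirichlet hyperparameter $\alpha$ is at least one, finding it is a concave maximization problem. The values used in practice are usually smaller, and then concavity fails.

Sontag and Roy [2011] proved two results about this case, for $T$ topics, $N$ words, and weights constrained to be at least $\epsilon$. The first is a sparsity gap. Every optimal weight is either within a constant factor of $\epsilon$ or at least $\kappa^{-1}e^{-3/\alpha}N^{-2}T^{-1/\alpha}$. Here the *dynamic range* $\kappa$ is the largest ratio between two nonzero probabilities of the same word. The second result is NP-hardness for exponentially small $\epsilon$, by a reduction from set cover. They concluded that MAP inference is approximately a search for the support of the solution. They proposed studying greedy methods for this search, and enumeration of small supports followed by a grid search.

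This account raises three questions. How large is the gap? Is the problem a combinatorial search, in the sense of belonging to NP? Does it become easy once the support has been found?

We answer these questions for every fixed rational $\alpha\in(0,1)$. Each optimal weight is either exactly $\epsilon$ or at least $(\sqrt{1-\alpha}-(1-\alpha))(1-T\epsilon)/(N+1)$, and the leading constant cannot be increased. The decision problem is $\exists\mathbb R$-complete, so it belongs to NP only if solvability of real polynomial equations does. Both halves of the proposed approach are hard: finding the support is $\exists\mathbb R$-hard, and so is the decision problem that remains when the support is given. These reductions depend on very small differences in density, so we also prove inapproximability with known support, by a large margin.

## 2 Sparsity of the MAP topic distribution

Throughout, $\alpha\in(0,1)$ is a fixed rational number and $\beta=1-\alpha=p/q$, with $p,q$ positive integers. Let $\psi_{it}$ be the probability of the $i$th word under topic $t$. We assume that every word has positive probability under some topic. Up to a constant, the log posterior is

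$$\Phi(\theta)=-\beta\sum_{t}\log\theta_t+\sum_{i=1}^N\log\Big(\sum_t\psi_{it}\theta_t\Big).\tag{1}$$

For $0<\epsilon<1/T$, the problem TOPIC-LDA$(\epsilon,\alpha)$ of Sontag and Roy is to maximize $\Phi$ subject to $\sum_t\theta_t=1$ and $\theta_t\ge\epsilon$. The *support* of a feasible point is $\{t:\theta_t>\epsilon\}$. Put $\gamma=\sqrt\beta-\beta$.

**Theorem 1.** *At every local maximum of TOPIC-LDA$(\epsilon,\alpha)$, each topic satisfies $\theta_t=\epsilon$ or $\theta_t\ge\gamma(1-T\epsilon)/(N+1)$.*

*Proof.* Let $S$ be the support and $\pi=\sum_{s\in S}\theta_s\ge1-T\epsilon$. Suppose that some $t\in S$ has $z:=\theta_t/\pi<\gamma/(N+1)$. Define
$$\rho_{is}=\frac{\psi_{is}\theta_s}{\sum_{s'}\psi_{is'}\theta_{s'}},\qquad n_s=\sum_i\rho_{is}.$$
By first-order optimality, there is a $\lambda$ with $n_s=\beta+\lambda\theta_s$ for all $s\in S$. Summing over $S$ gives $\lambda\pi\le N$. Hence $g:=\lambda\theta_t\le Nz<\gamma N/(N+1)$.

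Let $\zeta=z/(1-z)<\gamma/N$. Increase $\theta_t$ at relative rate $1$ and decrease the other weights in $S$ at relative rate $\zeta$. This preserves the total, because $\zeta(\pi-\theta_t)=\theta_t$. The second derivative of $\Phi$ along this line is nonpositive, so
$$\beta+\beta\zeta^2(|S|-1)\le\sum_i\Big(\rho_{it}-\zeta\sum_{s\in S\setminus t}\rho_{is}\Big)^2\le n_t^2+\zeta^2\sum_{s\in S\setminus t}n_s.$$
Substituting $n_s=\beta+\lambda\theta_s$ yields
$$\beta\le(\beta+g)^2+\zeta g.\tag{2}$$
Since $\beta+g=n_t\ge0$ and $\beta^2<\beta$, this forces $g>0$. But then
$$\beta-(\beta+g)^2=(\gamma-g)(\sqrt\beta+\beta+g)>\frac{\gamma\sqrt\beta}{N+1}>\frac{\gamma^2}{N+1}>\zeta g,$$
which contradicts (2). $\square$

The bound does not involve $\kappa$, and it involves $T$ only through the mass $T\epsilon$ reserved by the floor. Two topics suffice to show that it is tight, even for global maxima.

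**Theorem 2.** *For every $\delta>0$ and all sufficiently large $N$, there is an instance with $T=2$ and $\epsilon=\Theta(1/N)$ in which every optimal solution has $\epsilon<\theta_1<(\gamma+\delta)/N$.*

*Proof.* Use one word with probability proportional to $\theta_1+(a/N)\theta_2$, and $N-1$ words that only topic 2 can generate. Regard $\Phi$ as a function of $g=N\theta_1$. Then
$$\frac{d\Phi}{dg}=-\frac\beta g+\frac{1-a/N}{g(1-a/N)+a}-\frac{N-1-\beta}{N-g}.$$
This is at most $f(g)+2/N$, and converges to $f(g)$ as $N\to\infty$, where
$$f(g)=-\frac\beta g+\frac1{g+a}-1=-\frac{g^2+(a+\beta-1)g+a\beta}{g(g+a)}.$$
When $a=(1-\sqrt\beta)^2$, the numerator has a double root at $\gamma$. Choose a slightly smaller rational $a$, so that the roots satisfy $0<g_-<g_+<\gamma+\delta$. Set $\epsilon=g_0/N$ for a rational $g_0\in(g_-,g_+)$.

We have $f(g_0)>0$ and $\sup_{g\ge\gamma+\delta}f(g)<0$. For large $N$, therefore, $\Phi$ is increasing at $g_0$ and decreasing for $g\ge\gamma+\delta$. $\square$

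## 3 Exact MAP inference

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE [Canny, 1988], and whether it equals NP is open [Schaefer et al., 2024].

In our inputs, the document is listed word by word and rational numbers are written in binary. The *decision version* of TOPIC-LDA$(\epsilon,\alpha)$ asks whether $\max\Phi>\log V$, for a given rational $V>0$.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. For a quartic form $Q$, that is, a homogeneous polynomial of degree four, let
$$h(Q)=\max_{\|y\|\le1}Q(y)\ge0.$$

### 3.1 Documents can encode arbitrary quartic forms

We construct a posterior with a degenerate critical point, at which the fourth-order behavior is a prescribed quartic form. Two things need care. The form must be reproduced exactly, since $h(Q)$ may be doubly exponentially small. Also, no distant point, however sparse, may compete with the critical point.

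**Words.** A rational affine function of $\theta$ that is nonnegative on the simplex equals $\sum_t\psi_t\theta_t$, where $\psi_t$ is its value at the $t$th vertex. Any list of nonzero functions of this kind describes a document. We scale them by a common small factor and give each topic's remaining probability to an unused word. The scaling changes $\Phi$ only by a constant.

**Coordinates.** There is a *slack* topic $0$, and the other topics come in pairs $j^+,j^-$. Fix a rational base point $\theta^\circ$ in the simplex, with $\theta^\circ_t\ge1/T^2$ and $\theta^\circ_{j^+}=\theta^\circ_{j^-}$. Write
$$\theta_t=\theta_t^\circ(1+x_t),\qquad x_{j^\pm}=s_j\pm r_j.$$
We call $r_j$ the *variable* of pair $j$. Every feasible point lies in
$$X=\Big\{x:\ \sum_t\theta_t^\circ x_t=0,\quad 1+x_t\ge\epsilon\ \text{for all } t\Big\}.$$
On $X$, the coordinate $x_0$ is a linear function of $s$, and $\|x\|\le T^2$. All our words equal $1$ at $x=0$. Let $F(x)=\Phi(\theta)-\Phi(\theta^\circ)$, regarded as a function on $X$.

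The construction uses a large integer $D$ and a small rational $\nu$. In the estimates below, $O(\cdot)$ hides factors polynomial in $T$. These may depend on $\alpha$, but not on $D$, $\nu$ or $\epsilon$.

For a linear form $z$ in $x$, copies of the words $1\pm z/D$ let us add the following terms to $F$:
$$\varphi(z)=D^2\log(1-z^2/D^2),\qquad \chi(z)=D\log(1+z/D).$$
For $|z|\le D/2$,
$$\varphi(z)=-z^2-\frac{z^4}{2D^2}+O(z^6),\qquad \chi(z)=z-\frac{z^2}{2D}+O(|z|^3).$$
The remainder in the first expansion is nonpositive, and $\chi(z)\le z$. We can add $K\varphi(z)$ whenever $KD^2$ is a nonnegative integer. We always take $D$ to be a multiple of a suitable constant depending on $\alpha$, so that all multiplicities below are integers.

**Pairs.** A pair is *anchored* if the document contains each of the words $1+x_{j^+}$ and $1+x_{j^-}$ once. Otherwise it contains neither, and the pair is *bare*. Put $w_j=\alpha$ for anchored pairs and $w_j=-\beta$ for bare pairs. The prior and the anchors contribute the first term of
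$$P_j=w_j\log\big((1+s_j)^2-r_j^2\big)+\chi(-2w_js_j)+\Big(\sigma_jD^2-w_j-\frac{2w_j^2}{D}\Big)\varphi(s_j),$$
and we add words for the other two. The constants $\sigma_j>0$ are chosen below. For $|s_j|\le1/2$, expanding in $s_j$ gives
$$P_j=w_j\log(1-v_j^2)-\sigma_jD^2s_j^2+O(|s_j|^3),\qquad v_j=\frac{r_j}{1+s_j}.\tag{3}$$
We also add words so that the slack topic contributes
$$-\beta\log(1+x_0)+\chi(\beta x_0)+\Big(\frac\beta2-\frac{\beta^2}{2D}\Big)\varphi(x_0).\tag{4}$$
This is $O(|x_0|^3)$ for $|x_0|\le1/2$.

**Gadgets.** Let
$$c=\frac1{4pq}\le\frac18,\qquad k=\frac1{\beta c^2},\qquad k'=\frac{\alpha-c^2}{\beta c^4}.$$
Both $k$ and $k'$ are positive integers. A gadget takes a linear form $\ell$ as input.

* A *positive gadget* is one bare pair, with variable $r$ and $\sigma=2\beta$. It adds the terms
$$D^2\varphi(r-\ell)+\beta\varphi(r).$$
* A *negative gadget* has one anchored pair with variable $u$, and $k$ bare pairs with variables $r_1,\dots,r_k$. All its pairs have $\sigma=2(\alpha^2+\beta c^2)/(\beta^3c^2)$. It adds the terms
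$$D^2\varphi(u-\ell)+\sum_{i=1}^k\Big[D^2\varphi(r_i-cu)+\varphi(r_i-\alpha cu)\Big].$$

We call the terms with coefficient $D^2$ *links*, and the others *tuning terms*.

The *core* contains $n$ negative gadgets whose input links $D^2\varphi(u-\ell)$ are omitted. Their anchored variables are named $y_1,\dots,y_n$. For each $i$, the core also contains $k'$ positive gadgets with input $cy_i$.

Outside the core we place positive gadgets with inputs $\nu\ell_1,\nu\ell_2,\dots$ and negative gadgets with inputs $\nu\ell'_1,\nu\ell'_2,\dots$. Each $\ell_j$ and $\ell'_j$ is a rational linear form in the variables of the core, whose coefficients have absolute values summing to at most $1$. The document has $O(D^4)$ words.

Let $d$ be the vector of arguments of the links. Then $r\mapsto(y,d)$ is an invertible triangular change of coordinates. Setting $d=0$ gives the *ideal values* $r^0(y)$, and $\|r-r^0(y)\|=O(|d|)$. Evaluating the input forms at the ideal values, define
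$$H(y)=\frac\beta2\sum_j\ell_j^4-\frac{\alpha-c^2}2\sum_j(\ell'_j)^4.\tag{5}$$

**Lemma 3.** *There is a constant $C=C(\alpha)$ such that the following holds with $B=T^C$. Suppose that $\epsilon\le1/2$, $D\ge B\log(2/\epsilon)$ and $0<\nu\le1/B$. Put $\Lambda=\nu^4h(H)$. Then the words are nonnegative on the simplex, their dynamic range is at most $2$, and:*

*(a) Every $x\in X$ with $F(x)\ge0$ satisfies $\|x\|\le B\sqrt\Lambda$ and $F(x)\le B\Lambda^3$.*

*(b) Some $x\in X$ with $\|x\|\le1/2$ has $F(x)\ge\Lambda^3/B$. If $\Lambda>0$, then $F$ takes positive values arbitrarily close to $0$.*

*Proof.* The factors hidden by $O(\cdot)$ do not depend on $C$, which we choose last. Any sufficiently large $C$ works. An anchor is a multiple of a single $\theta_t$, and every other word is $1+O(1/D)$ on the simplex. This proves the claims about words. Also $\Lambda\le T\nu^4\le1$.

*Step 1: Localization.* Let $x\in X$ have $F(x)\ge0$. The terms of $F$ that do not involve $\varphi$ sum to at most $O(\log(2/\epsilon))$. Since $\varphi(z)\le-z^2$, we get $D^2(|s|^2+|d|^2)=O(\log(2/\epsilon))$. Hence
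$$|s|,\ |d|,\ |x_0|=O(1/B).\tag{6}$$
Both topics of each pair have positive weight, so $|v_j|<1$ and $\|y\|\le1.1$. The ideal value of a bare variable is at most $c\|y\|$ in absolute value. Thus $|r_j|,|v_j|\le1/4$ for bare pairs.

*Step 2: A single pair.* Put $\mu_j=-\alpha/3$ for anchored pairs and $\mu_j=\beta/2$ for bare pairs. Dropping the subscript, the series for the logarithm gives
$$w\log(1-v^2)\le-wv^2-\tfrac w2v^4+\mu v^6.$$
We substitute $v^2=r^2-2sr^2+O(s^2r^2)$, $v^4=r^4+O(|s|r^4)$ and $v^6=r^6+O(|s|r^4)$ into (3). With $e=s-wr^2/(\sigma D^2)$, completing the square gives
$$2wsr^2-\sigma D^2s^2=\frac{w^2r^4}{\sigma D^2}-\sigma D^2e^2.$$
The errors $|s|^3$, $s^2r^2$ and $|s|r^4$ are all $O(De^2+r^6/D)$. For the last of them we use $|e|r^4\le De^2+r^8/D$. Therefore
$$P_j\le-wr^2+\Big(\frac{w^2}{\sigma D^2}-\frac w2\Big)r^4+\mu r^6-\sigma D^2e^2+O(De^2+r^6/D).\tag{7}$$

*Step 3: Summing the gadgets.* We bound the tuning terms using $\varphi(z)\le-z^2-z^4/(2D^2)$, and the links using $\varphi(z)\le-z^2$. The slack term (4) is $O(|s|^3)$. Together with (7), this gives
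$$F\le F_2(r)+F_4(r)+F_6(r)-D^2|d|^2-D^2\sum_j\sigma_je_j^2+O\big(D|e|^2+\|r\|^6/D\big).$$
Here $F_2,F_4,F_6$ collect the explicit terms of degrees $2,4,6$ in $r$ from (7) and from the tuning terms. Their coefficients are $O(1)$.

A positive gadget contributes $\beta r^2-\beta r^2=0$ to $F_2$. Since $k\beta c^2=1$, a negative gadget contributes
$$-\alpha u^2+\sum_{i=1}^k\big[\beta r_i^2-(r_i-\alpha cu)^2\big]=-\alpha\sum_{i=1}^k(r_i-cu)^2.$$
So $F_2\le0$, with equality when $d=0$.

A positive gadget contributes to $F_4$ the amount
$$\Big(\frac\beta2+\frac{\beta^2}{\sigma D^2}-\frac\beta{2D^2}\Big)r^4=\frac\beta2r^4.$$
When $r_i=cu$, a negative gadget contributes
$$\Big(-\frac\alpha2+\frac{c^2}2+\frac{\alpha^2+\beta c^2}{\sigma D^2}-\frac{\beta^3c^2}{2D^2}\Big)u^4=-\frac{\alpha-c^2}2u^4.$$
In both cases, the choice of $\sigma$ cancels the dependence on $D$ exactly. The core contributes zero in total, by the choice of $k'$. Hence $F_4(r^0(y))=\nu^4H(y)$.

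Since $(k+k')\beta c^4=\alpha$, the core contributes to $F_6(r^0(y))$ the amount
$$\Big(-\frac\alpha3+\frac{\alpha c^2}2\Big)\sum_iy_i^6\le-\frac\alpha4\|y\|^6.$$
The other gadgets contribute $O(\nu^6\|y\|^6)$.

Replacing $r$ by $r^0(y)$ changes $F_4+F_6$ by $O(|d|\,\|y\|^3+|d|^2)$, which is $O(D|d|^2+\|y\|^6/D)$. The same bound covers $\|r\|^6/D$. For large $C$, the negative terms absorb all these errors, and
$$0\le F(x)\le\nu^4H(y)-\frac\alpha5\|y\|^6-|d|^2-|e|^2.\tag{8}$$
Now $\nu^4H(y)\le\Lambda\|y\|^4$, so (8) implies $\|y\|^2\le5\Lambda/\alpha$. It follows that $F(x)$, $|d|^2$ and $|e|^2$ are all $O(\Lambda^3)$. Since $\|x\|=O(\|y\|+|d|+|e|)$, part (a) follows.

*Step 4: The lower bound.* Given $y$ with $\|y\|\le1/4$, take the point with $d=0$ and $e=0$. It has $\|x\|\le2\|y\|$, and all $|v_j|\le1/2$. At this point, (7) and the bounds on the tuning terms are equalities up to $O(\|y\|^6)$. The links vanish and (4) is $O(\|y\|^6)$. Thus
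$$F(x)\ge\nu^4H(y)-A\|y\|^6$$
for some $A=O(1)$, which we may take to be at least $8$. Let $y^*$ attain $h(H)$, and put $y=ty^*$ with $t^2\le\Lambda/(2A)$. Then $F(x)\ge\Lambda t^4/2$. Taking the largest allowed $t$, and then arbitrarily small $t$, proves (b). $\square$

Every rational quartic form $Q$ can be written in the shape (5) in polynomial time. The classical identity
$$192\,z_1z_2z_3z_4=\sum_{a_2,a_3,a_4=\pm1}a_2a_3a_4\,(z_1+a_2z_2+a_3z_3+a_4z_4)^4$$
expresses each monomial as a signed combination of fourth powers. To absorb a positive rational coefficient $a/b$, write it as $ab^3/b^4$ and expand the numerator in base $16$. This represents it as a sum of polynomially many rational fourth powers. Finally, shrink all the linear forms by a common factor to meet the norm bound. We obtain $H=\lambda Q$ for some $0<\lambda\le1$.

### 3.2 Inference is $\exists\mathbb R$-complete even when the support is known

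Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete [Schaefer, 2013]. After adding one variable, we can instead ask for an unrestricted common zero of a system $f_1(\xi),f_2(\xi),\dots$ that includes $|\xi|^2-1$. Let
$$R(\xi,g)=\sum_i\big(g^2f_i(\xi/g)\big)^2,$$
which is a nonnegative quartic form.

An integer polynomial of degree at most four and encoding length $L$ that is positive on the standard simplex is at least $2^{-2^{\mathrm{poly}(L)}}$ there [Jeronimo and Perrucci, 2010]. We apply this to $R(\xi,1)$, after an integer affine substitution that makes the simplex cover the ball $|\xi|^2\le2$. Outside that ball, $R(\xi,1)\ge1$. We can therefore compute a polynomially bounded $m$ such that every unsolvable system satisfies
$$R(\xi,1)\ge2^{-2^m}\quad\text{for all }\xi.\tag{9}$$

The next construction adapts a repeated-squaring argument of Schaefer and Štefankovič [2024, Lemma 2.7]. Fix $M>m$. In the variables $\xi,\tau_1,\dots,\tau_M,z,g_a,g_b$, with the abbreviations $g=g_a+g_b$ and $\tau_0=g/4$, define
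$$Q=\frac{g_a^2\tau_m^2+g_b^2\tau_M^2}{1024}-R(\xi,g_a)-\sum_{j=1}^M(g\tau_j-\tau_{j-1}^2)^2-(\tau_m^2+\tau_M^2+z^2-g^2)^2.$$
Let $Q_a$ and $Q_b$ be the forms in $(\xi,\tau,z,g)$ obtained by setting $(g_a,g_b)$ to $(g,0)$ and $(0,g)$, respectively.

**Lemma 4.** *If the system is solvable, then $h(Q_a)\ge16^{-2^m}/1024$. Otherwise $h(Q_a)=0$. In both cases, $0<h(Q_b)\le16^{-2^M}$.*

*Proof.* For the lower bounds, take $g=1$ and $\tau_j=4^{-2^j}$, and choose $z$ so that the last square vanishes. Let $\xi$ be a solution for $Q_a$, and let $\xi=0$ for $Q_b$.

For the upper bounds, consider a point where $Q_a$ or $Q_b$ is positive. There $g\ne0$, so we may rescale to $g=1$. Put $i=m$ for $Q_a$ and $i=M$ for $Q_b$, and let $\Delta=|\tau_i|/32$. Every subtracted term is less than $\Delta^2$.

The last term gives $\tau_i^2<1+\Delta$, so $\Delta<1/16$. The middle terms give $|\tau_j|\le\tau_{j-1}^2+\Delta$. If $0\le t\le1/4$, then $(t+4\Delta)^2+\Delta\le t^2+4\Delta$. By induction, $|\tau_j|\le4^{-2^j}+4\Delta$ for all $j$. Taking $j=i$ gives $28\Delta\le4^{-2^i}$.

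For $Q_b$, the value at the rescaled point is at most $\Delta^2<16^{-2^M}$. This bounds $h(Q_b)$, since $|g|\le1$ on the unit cube. For $Q_a$, we get $R(\xi,1)<16^{-2^m}$, so the system is solvable by (9). $\square$

**Theorem 5.** *For every fixed rational $\alpha\in(0,1)$, the decision version of TOPIC-LDA$(\epsilon,\alpha)$ is $\exists\mathbb R$-complete.*

*More precisely, from a system as above we can compute a number of topics $T$. Then, given any rationals $\epsilon\in(0,1/T)$ and $\eta>0$, we can construct a document of dynamic range at most $2$, in time polynomial in the total encoding length, such that:*

1. *Every optimal solution has full support and satisfies $|T\theta_t-1|\le\eta$ for all $t$.*
2. *If the system is unsolvable, the uniform distribution is the unique optimal solution.*
3. *If the system is solvable, the uniform distribution is not even a local maximum.*

*Proof.* The inequality $\Phi(\theta)>\log V$ is equivalent to
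$$\prod_i\Big(\sum_t\psi_{it}\theta_t\Big)^q>V^q\prod_t\theta_t^p.$$
Introducing variables for the partial products shows membership in $\exists\mathbb R$.

For hardness, use the construction of Section 3.1 with $H=\lambda Q_a$. Add positive gadgets with input $0$ until $T$ is the $q$th power of an odd integer, and let $\theta^\circ$ be uniform. We may assume $\eta<1-T\epsilon$. Choose $D$ of order $B\log(2/\epsilon)$, and choose $\nu\le1/B$ with $B\nu^2\sqrt T\le\eta$.

Every optimal solution has $F\ge0$, so Lemma 3(a) gives property 1. By Lemma 4, $\Lambda>0$ exactly when the system is solvable. Properties 2 and 3 now follow from parts (a) and (b) of Lemma 3. Finally, take $V=e^{\Phi(\theta^\circ)}$. Since $T^\beta$ is an integer, $V$ is a rational number of polynomial length. $\square$

Thus the problem stays hard when we are told the support and polynomially many bits of every optimal weight. For $\alpha\ge1$, by contrast, one gradient evaluation decides whether the uniform distribution is optimal. The construction also gives an unconditional limit on the precision that an exact grid search would need.

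**Corollary 6.** *There is a constant $\delta>0$, depending on $\alpha$, with the following property. For infinitely many $T$, some instance with $T$ topics, $\epsilon=1/(2T)$ and size polynomial in $T$ has a uniform distribution that is not a local maximum, although every better rational feasible point needs at least $2^{\delta T}$ bits.*

*Proof.* Take the single equation $\xi^2=1$ with $m=1$, and use $H=\lambda Q_b$, $\nu=1/B$ and uniform $\theta^\circ$. The number of monomials in $Q_b$ is linear in $M$, and their coefficients have bounded length. So $T$ is linear in $M$. By Lemmas 3 and 4, better points exist arbitrarily close to $\theta^\circ$, and all of them satisfy $0<\|x\|\le4^{-2^M}$. Such a point, if rational, has a coordinate $\theta_t$ with denominator at least $4^{2^M}$. $\square$

### 3.3 Finding the support is $\exists\mathbb R$-hard

In Theorem 5, the two possible answers lead to almost identical topic distributions. We now make them lead to almost disjoint ones.

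**Theorem 7.** *For every fixed rational $\alpha\in(0,1)$, it is $\exists\mathbb R$-hard to distinguish the following cases, given an instance with four marked topics $a^+,a^-,b^+,b^-$:*

1. *Every optimal solution has $\theta_{a^+}+\theta_{a^-}\ge0.999$ and $\theta_{b^+}=\theta_{b^-}=\epsilon$.*
2. *Every optimal solution has $\theta_{b^+}+\theta_{b^-}\ge0.999$ and $\theta_{a^+}=\theta_{a^-}=\epsilon$.*

*In particular, it is $\exists\mathbb R$-hard to find the support of an optimal solution, or any distribution within total variation distance $0.49$ of one.*

*Proof.* Take $m$ at least as large as the input length and a sufficiently large constant, and set $M=2m$. Build a core with $y=(\xi,\tau,z,g)$. Single out one of its positive gadgets with input $cg$, and denote its pair by $*^\pm$. Decompose the full form $Q$ as in (5), and add the corresponding gadgets. We specify below how their inputs read $g_a$ and $g_b$.

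Let $T$ be the number of topics so far, so that $T\ge2(k+k')\ge8192$. Set $\epsilon=1/(4T^2)$, choose $D$ of order $B\log(2/\epsilon)$, and set $\nu=D^{-3}$. Let $\theta^\circ$ give weight $1/T^2$ to each topic other than $*^\pm$, and divide the rest equally between those two.

Now split $*^+$ into topics $a^+,b^+$, and split $*^-$ into topics $a^-,b^-$. For a distribution $\theta$ on the resulting $T+2$ topics, define
$$\bar\theta_{*^\pm}=\theta_{a^\pm}+\theta_{b^\pm}-\epsilon,$$
and let $\bar\theta_t=\theta_t$ for the other topics. Define $x$ by $\bar\theta_t=(1-2\epsilon)\theta_t^\circ(1+x_t)$. Feasible points have $x\in X$. With $\omega=(1-2\epsilon)\theta^\circ_{*^+}\ge0.49$, put
$$r_a=\frac{\theta_{a^+}-\theta_{a^-}}{2\omega},\qquad r_b=\frac{\theta_{b^+}-\theta_{b^-}}{2\omega},$$
so that $r_a+r_b=r_*$.

We keep all words as the same functions of $x$, with two changes. In the inputs, we substitute $g_a=r_a/c$ and $g_b=r_b/c$ before shrinking to meet the norm bound. We also replace the tuning term $\beta\varphi(r_*)$ by
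$$\tfrac\beta2\varphi(r_*)+\tfrac\beta2\varphi(r_a-r_b).\tag{10}$$
The words remain nonnegative, since the split pair has no anchors and all words other than anchors are still $1+O(1/D)$.

Say that $\theta$ is in *state $a$* if $\theta_{b^\pm}=\epsilon$, and in *state $b$* if $\theta_{a^\pm}=\epsilon$. In either state, (10) equals $\beta\varphi(r_*)$. Hence $\Phi=\Phi_0+F_a(x)$ in state $a$ and $\Phi=\Phi_0+F_b(x)$ in state $b$, with the same constant $\Phi_0$. Here $F_a$ and $F_b$ are functions covered by Lemma 3, with $H=\lambda Q_a$ and $H=\lambda Q_b$ for the same $\lambda$. Every $x\in X$ with $\|x\|\le1/2$ is feasible in both states.

We claim that every optimal solution is in one of these states. Move weight between $a^+$ and $b^+$, which leaves $x$ fixed. Along this line:

* The prior has second derivative $\beta(\theta_{a^+}^{-2}+\theta_{b^+}^{-2})\ge8\beta$.
* The term (10) has second derivative at least $-1.05\beta/\omega^2>-5\beta$, because $\varphi''\ge-2.1$ on the relevant range.
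* The links contribute $O(D^2\nu^2)$, and all other terms are constant.

So $\Phi$ is strictly convex along the line, and at an optimum one of $a^+,b^+$ has weight $\epsilon$. The same holds for $a^-,b^-$.

If an optimum is in neither state, it follows that $|r_a-r_b|=1+s_*-\epsilon/\omega$. Since $\Phi\ge\Phi_0$ at an optimum, Step 1 of Lemma 3 applies unchanged to $\Phi-\Phi_0$. It gives $|r_*|\le1/4$ and $s_*=O(1/B)$, so $|r_a-r_b|\ge0.9$. Move to the point in state $a$ with the same $x$. The prior is unchanged, (10) increases by at least $\beta/4$, and the links change by $O(D^2\nu)=O(1/D)$. This contradicts optimality and proves the claim.

By Lemma 3, the maximum of $\Phi-\Phi_0$ in state $a$ lies between $\Lambda_a^3/B$ and $B\Lambda_a^3$, where $\Lambda_a=\nu^4\lambda h(Q_a)$. The analogous bounds hold in state $b$. If the system is unsolvable, then $\Lambda_a=0<\Lambda_b$, so state $b$ wins. If it is solvable, Lemma 4 gives
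$$\Lambda_a/\Lambda_b\ge16^{2^{2m}-2^m}/1024>B,$$
because $B$ is polynomial in $m$. Then state $a$ wins.

In either case, Lemma 3(a) gives $\|x\|\le1/T$ at every optimum. The active pair therefore has weight $2\omega(1+s_*)\ge1-3/T\ge0.999$. $\square$

## 4 Approximate inference with known support

The reductions above rest on near-ties in posterior density. Knowing the support does not make the problem easy even if we accept a very large error in the density.

**Theorem 8.** *For every fixed rational $\alpha\in(0,1)$, there is a $\delta>0$ such that it is NP-hard to approximate $\max\Phi$ within additive error $\delta T$. This holds for instances with $\epsilon=2^{-T}$ in which every optimal solution has full support.*

*Proof.* For some $\delta_0>0$, it is NP-hard to approximate the size $W$ of a maximum cut in a cubic graph on $n$ vertices within $\delta_0n$ [Berman and Karpinski, 1999]. We may assume that $n$ is large.

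Use the pairs and slack topic of Section 3.1, with uniform $\theta^\circ$ and all $\sigma_j=1$. Each vertex $i$ gets an anchored pair with variable $y_i$. Each edge $ij$ gets $K$ bare pairs, where $K$ is a large constant. Each of these has the link $D^2\varphi(r-(y_i-y_j)/4)$. There are no tuning terms. Thus $T\le6Kn$. Choose $D$ of order $B\log(2/\epsilon)$, with $B$ a sufficiently large power of $T$. Then $N$ is polynomial in $T$.

Let $G(z)=-\beta\log(1-z^2/16)$. This function is even and convex, with $G(0)=0$ and $G'(2)=\beta/3$.

If $F\ge0$, then (6) holds by the same argument as before. Write $v_i=y_i/(1+s_i)\in[-1,1]$ for the anchored pairs. Dropping nonpositive terms in (3), we obtain
$$F\le K\sum_{\text{edges }ij}G(v_i-v_j)+O(1/B)\le KG(2)W+1,$$
since a convex function on a cube is maximized at a vertex.

Conversely, take $s=d=0$ and set $y_i=\pm(1-1/K)$ according to a maximum cut. This point is feasible. Using $W\le3n/2$, its value is at least
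$$KG(2-2/K)W-n\log K\ge KG(2)W-n(1+\log K).$$

An estimate of $\max\Phi$ within $\delta T$ therefore determines $W$ within
$$\frac{n(2+\log K)+6\delta Kn}{KG(2)}.$$
This is less than $\delta_0n$ when $K$ is large and $\delta$ is small.

It remains to check the support. By (6), at an optimum the slack topic and all bare topics have weight at least $1/(3T)>\epsilon$. Suppose that an anchored topic $t$ has weight $\epsilon$. Then $\partial\Phi/\partial\theta_t\ge\alpha/\epsilon$. Optimality bounds this derivative by the multiplier $\lambda\le N/(1-T\epsilon)$ from the proof of Theorem 1. This is impossible for large $T$, since $\epsilon=2^{-T}$ and $N$ is polynomial in $T$. $\square$

## 5 Discussion

We have found the limits of two results about the MAP topic distribution for $\alpha<1$. The sparsity gap has order $1/N$, with optimal constant $\sqrt{1-\alpha}-(1-\alpha)$. NP-hardness strengthens to $\exists\mathbb R$-completeness, which settles the complexity of the decision problem. Sparsity is therefore only one source of difficulty. A dense solution can also be hard to evaluate, because the convexity of the prior can cancel the concavity of the likelihood and expose arbitrary fourth-order terms. Unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$, even an oracle for set cover does not let us find the optimal support in polynomial time.

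The closest earlier results are Theorems 5 and 6 of Sontag and Roy [2011]. We know of no previously published $\exists\mathbb R$-hardness result for LDA inference. Arora et al. [2016] give guarantees for recovering the topic proportions that generated a document, under assumptions on the topics, which is a different task from worst-case optimization. Within machine learning, $\exists\mathbb R$-completeness is known for nonnegative matrix factorization [Shitov, 2016] and for training neural networks [Abrahamsen et al., 2021].

Several of our tools have precedents. Chen et al. [2010] used second-order conditions to bound nonzero coordinates in $\ell_p$-regularized regression, and Theorem 1 follows the same idea. Hiding a hard problem in the quartic terms at a critical point goes back to Murty and Kabadi [1987]. The complexity of quartic nonnegativity is known [Bläser et al., 2025], and we included Lemma 4 because Theorem 7 needs its two explicit scales. The main new ingredient is Lemma 3, which realizes a positive multiple of any quartic form exactly inside an LDA posterior while controlling that posterior on the whole feasible set.

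Some questions remain. The length of our documents grows polynomially in $\log(1/\epsilon)$, so our lower bounds do not cover the limit $\epsilon\to0$ for a fixed document. In that limit, Sontag and Roy observe that the solution is governed by set cover. It would be useful to locate the transition between the two regimes. Our topics are also finely tuned. We do not know whether locating the optimum remains $\exists\mathbb R$-hard after they are randomly perturbed.
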